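\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathbb V}
\newcommand{\PP}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\om}{\langle\omega\rangle}

\begin{document}
\title{A Coefficient-Independent Galerkin Approximation Preserving the
Stability of Multidimensional Damped Wave Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{5.6in}
{\bf Abstract.}
We consider the equation $u_{tt}-\dv(A\nabla u)+au_t=0$ with Dirichlet
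conditions on a bounded convex or $C^{1,1}$ domain of dimension $d\ge2$.
Liu, Lu and Zhang showed that its Galerkin approximation by eigenfunctions of
the Laplacian can lose uniform exponential stability, and attributed the loss
to the fact that these functions are not the modes of the equation. We prove
that the modes need not be known. There is a single sequence of Galerkin
spaces such that, for every smooth uniformly elliptic $A$ and every bounded
$a\ge0$ with a positive lower bound on some ball, the approximations converge,
and they are uniformly exponentially stable if and only if the equation is
exponentially stable. No numerical viscosity is added and no geometric control
condition is assumed. Decay at the rate $(\log(2+t))^{-1}$ is also inherited
uniformly, and so is polynomial decay, with a possibly smaller exponent. The
spaces are obtained from those of Liu, Lu and Zhang by imposing Gaussian linear
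constraints. For each fixed Lipschitz $A$ and each fixed nonzero bounded
measurable $a\ge0$, the same conclusions hold almost surely. The proofs use
multiplier estimates for the resolvent and singular value estimates for random
matrices.
\end{minipage}
\end{center}

\section{Introduction}

This paper concerns the approximation of a damped wave equation on a bounded
connected open set $\Omega\subset\R^d$, $d\ge2$, which is convex or has a
$C^{1,1}$ boundary. Let
$$
Lu=-\dv(A(x)\nabla u),\qquad D(L)=H^2(\Omega)\cap H^1_0(\Omega),
$$
and consider
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
u_{tt}+Lu+a(x)u_t=0&\text{in }(0,\infty)\times\Omega,\\[2pt]
u=0&\text{on }(0,\infty)\times\partial\Omega,\\[2pt]
u(0)=u_0,\quad u_t(0)=u_1&\text{in }\Omega.
\end{array}\right.
\end{equation}
We always assume that the matrix $A$ is real, symmetric, Lipschitz on
$\overline\Omega$ and uniformly positive definite, and that
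$a\in L^\infty(\Omega)$ is nonnegative and not almost everywhere zero. The
energy and its derivative are
\begin{equation}\label{energy}
E(t)=\frac12\int_\Omega\big(|u_t|^2+A\nabla u\cdot\nabla\bar u\big)dx,
\qquad E'(t)=-\int_\Omega a|u_t|^2dx .
\end{equation}
The Galerkin approximation of \eqref{sys} in a finite dimensional subspace of
$H^1_0(\Omega)$ satisfies the same law. It loses energy only where $a>0$.

For smooth data, exponential decay of the energy follows from the geometric
control condition (\cite{BLR}). Without that condition, damping on an open set
still gives logarithmic decay (\cite{Burq,Lebeau}). It has been known since
\cite{BIW} that convergent discretizations of an exponentially stable wave
equation need not be stable uniformly in the discretization parameter; see also
\cite{IZ,Zua}. Three kinds of remedy have been developed. The first adds a
numerical viscosity acting on the whole domain (\cite{EZ,RTT,TZ}), and thus
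gives up \eqref{energy}. The second keeps only the low eigenvectors of the
discrete operator (\cite{Erv,Miller}). It applies in great generality, but the
resulting spaces depend on $A$ and require a diagonalization. The third uses
special schemes, such as mixed elements or graded meshes (\cite{CM,EMZ}), and
has been carried out mainly in one dimension.

Recently Liu, Lu and Zhang \cite{LLZ} studied
$L=-\partial_x^2-(1+x^2)\partial_y^2$ on a rectangle, with damping on a
vertical strip. Their system is exponentially stable exactly when the closed
strip meets the line $x=0$, and this includes a case in which the geometric
control condition fails. They also proved that, for a strip away from the
vertical sides, the Galerkin approximation in the spaces $\V_h$ spanned by the
eigenfunctions of the Laplacian with frequency at most $h^{-1}$ is never
uniformly exponentially stable. On the other hand, the eigenfunctions of $L$
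itself do preserve exponential stability (\cite[Remark 5.5]{LLZ}). This raises
a basic question. Must a Galerkin space be adapted to $L$ in order to preserve
stability, or can one sequence of spaces serve for all coefficients?

We show that one sequence suffices. We construct random subspaces
$W_h\subset\V_h$, of arbitrarily small relative codimension, whose law depends
neither on $A$ nor on $a$. With probability one, the following statements hold
simultaneously for all $A\in C^\infty(\overline\Omega)$ and all $a$ having a
positive lower bound on some ball. The Galerkin solutions in $W_h$ converge
(Theorem \ref{th-conv}). They are uniformly exponentially stable if and only if
\eqref{sys} is exponentially stable (Theorem \ref{th-exp}). The same
equivalence holds for the rate $(\log(2+t))^{-1}$ and, up to the value of the
exponent, for polynomial rates (Theorem \ref{th-slow}). For any one Lipschitz
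$A$ and any one measurable $a$, these statements hold almost surely. In
particular, both regimes found in \cite{LLZ} are reproduced uniformly in $h$
(Theorem \ref{th-model}). We know of no earlier coefficient-independent
Galerkin scheme with these properties.

The price is a loss of resolution: $W_h$ resolves frequencies up to about
$h^{-\theta}$ instead of $h^{-1}$. Every $\theta<2/3$ is allowed in the results
just described. Values of $\theta$ close to $1$ are allowed when high powers of
$L$ and of the Laplacian have compatible domains.

The constraints that define $W_h$ do not suppress the spurious modes. They
scatter them, so that every such mode has a fixed part of its mass in the
damping region. There are three ranges of frequencies. Below $h^{-\theta}$ the
discrete resolvent is close to the continuous one, and we transfer the
frequency-domain criterion in the manner of \cite{Erv,Miller}. Near $h^{-1}$ we
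use a covering argument of the kind used for the delocalization of eigenvectors
of random matrices (\cite{RV}); the equidistribution of random combinations of
eigenfunctions (\cite{BL}) is a related phenomenon. The main difficulty is the
range in between. There the constraints are too strong to be treated as an
error and too few for a covering argument. We handle it by isolating one block
of constraints and using resolvent estimates at the scale of a wavelength,
obtained by a Morawetz multiplier as in \cite{PV}.

Section 2 collects the criteria and the probabilistic tools. Section 3 defines
the spaces and proves convergence. Section 4 treats exponential stability, and
Section 5 the slower rates.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and
norm of $L^2(\Omega)$. For operators, $\|\cdot\|$ is the operator norm and
$\|\cdot\|_2$ the Hilbert--Schmidt norm. We put $\om=1+|\omega|$. Positive
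constants $C,c$ may change from line to line.

\section{Preliminaries}

The operator $L$ is self-adjoint on the domain given above (\cite{Gri}). Let
$B$ be multiplication by $a^{1/2}$. On
$\mathcal H=H_0^1(\Omega)\times L^2(\Omega)$, with norm
$(\|L^{1/2}u\|^2+\|v\|^2)^{1/2}$, system \eqref{sys} is governed by the
contraction semigroup with generator
\begin{equation}\label{gen}
\A(u,v)=(v,\,-Lu-B^*Bv).
\end{equation}
We use the following criteria.

\begin{lemma}\label{lem-crit}
Let $\A$ generate a contraction semigroup on a Hilbert space, with
$0\in\rho(\A)$. Put $m_\A(\omega)=\|(i\omega-\A)^{-1}\|$ for $\omega\in\R$,
with the value $\infty$ if $i\omega$ is in the spectrum.
\begin{enumerate}
\item[\rm(i)] {\rm(\cite{Gea,Hua,Pru})} The semigroup is exponentially stable
if and only if $m_\A$ is bounded.
\item[\rm(ii)] {\rm(\cite{BD})} $\|e^{t\A}\A^{-1}\|=O(t^{-\alpha})$ for some
$\alpha>0$ if and only if $m_\A(\omega)\le C\om^C$ for some $C$.
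\item[\rm(iii)] {\rm(\cite{BD})} $\|e^{t\A}\A^{-1}\|=O(1/\log t)$ if and only
if $m_\A(\omega)\le Ce^{C|\omega|}$ for some $C$.
\end{enumerate}
\end{lemma}

Applied to an orthogonal direct sum, this lemma gives the corresponding uniform
statements for a sequence of semigroups.

For $\omega\ge0$, let $M(\omega)\in[1,\infty]$ be the least constant $\ge1$
such that
\begin{equation}\label{hautus}
\|u\|\le M(\omega)\big(\|Bu\|+\om^{-1}\|(L-\omega^2)u\|\big),\qquad u\in D(L).
\end{equation}
The next lemma is a quantitative form of the criterion in \cite{Liu}; see also
\cite{CPSST}. We prove it because we need to know what the constant depends on.

\begin{lemma}\label{lem-hautus}
Let $L\ge\mu_0>0$ be self-adjoint with compact resolvent on a Hilbert space,
let $B$ be bounded, and define $\A$, $M$ by \eqref{gen}, \eqref{hautus}. Then
$$
C^{-1}M(|\omega|)\le1+m_\A(\omega)\le CM(|\omega|)^2 ,
$$
where $C$ depends only on $\mu_0$ and an upper bound for $\|B\|$.
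\end{lemma}
\begin{proof}
The first inequality follows by applying $i\omega-\A$ to $(u,i\omega u)$. For
the second, let $\omega\ge0$, $U=(u,v)$ and $F=(i\omega-\A)U$. Then
$\|Bv\|^2\le\|F\|\|U\|$. Put $\delta=\|F\|+\|Bv\|$ and $w_\pm=v\pm iL^{1/2}u$.
We have $\|(\omega\mp L^{1/2})w_\pm\|\le C\delta$. If $y$ is the spectral part
of $w_+$ on which $|L^{1/2}-\omega|\le1$, it follows that
$$
\|w_-\|+\|w_+-y\|+\|By\|+\om^{-1}\|(L-\omega^2)y\|\le C\delta .
$$
Hence $\|U\|\le CM\delta$, and so $\|U\|\le CM^2\|F\|$. For $\omega<0$,
exchange $w_+$ and $w_-$.
\end{proof}

Let $L_0=-\Delta$ be the Dirichlet Laplacian, with real orthonormal
eigenfunctions $e_k$ and eigenvalues $\nu_k\asymp k^{2/d}$. For
$h\in\{1,\frac12,\frac13,\dots\}$ put
$$
\V_h=\operatorname{span}\{e_k:\nu_k\le h^{-2}\},\qquad N=\dim\V_h ,
$$
and let $\PP_h$ be the orthogonal projection onto $\V_h$. With
$c_d=(2\pi)^{-d}|\{|\xi|\le1\}|$, Weyl's law and its local version state that
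\begin{equation}\label{weyl}
h^dN\to c_d|\Omega|,\qquad h^d\sum_{k\le N}e_k(x)^2\to c_d\quad(x\in\Omega).
\end{equation}
Fix an integer $q\ge1$ and put
$$
\psi(t)=t^qe^{-t},\qquad \Psi_\lambda=\psi(L_0/\lambda^2).
$$
We denote by $C_0$ constants that depend only on $\Omega$ and $q$. By the
Gaussian bounds for the time derivatives of the Dirichlet heat kernel
(\cite[Chapter 6]{Ouh}), the kernel of $\Psi_\lambda$ satisfies
\begin{equation}\label{kernel}
|\Psi_\lambda(x,y)|\le C_0\lambda^de^{-\lambda^2|x-y|^2/C_0}.
\end{equation}
Also $\|f(L_0/\lambda^2)\|_2\le C_0\lambda^{d/2}$ whenever
$|f(t)|\le e^{-t/2}$.

A \emph{Gaussian matrix with $r$ columns} is an array
$X=(\xi_{ki})_{k\ge1,\,1\le i\le r}$ of independent real standard normal
variables. For a Hilbert--Schmidt operator $T$ defined on $L^2(\Omega)$ and
$b\in\R^r$, we put $TXb=\sum_{k,i}\xi_{ki}b_i\,Te_k$.

\begin{lemma}\label{lem-gauss}
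Let $X$ be a Gaussian matrix with $r$ columns, and let $T$ and $\mathcal Y$ be
real and independent of $X$. Each of the following statements holds with
probability at least $1-Ce^{-cr}$, where $C,c$ are absolute constants.
\begin{enumerate}
\item[\rm(i)] $\|TX\|\le\|T\|_2+2\sqrt r\|T\|$ and
$\|TX\|_2\le2\sqrt r\|T\|_2$.
\item[\rm(ii)] If $T$ is symmetric and of trace class, then
$\|X^*TX-(\tr T)\,\mathrm{Id}\|\le C(\sqrt r\|T\|_2+r\|T\|)$.
\item[\rm(iii)] If $T$ has at least $4r$ singular values $\ge\tau$, then
$\|TXb\|\ge\frac12\tau\sqrt r|b|$ for all $b$.
\item[\rm(iv)] If $\mathcal Y$ is a subspace of dimension at most $r/4$, then
$|X^*y|\ge\frac14\sqrt r\|y\|$ for all $y\in\mathcal Y$.
\end{enumerate}
\end{lemma}

These facts are standard (\cite{DS,Ver}). Part (i) follows from Chevet's
inequality and Gaussian concentration. Part (ii) is the Hanson--Wright
inequality on a $\frac14$-net of the unit sphere of $\R^r$. Parts (iii) and
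(iv) hold because the least singular value of an $n\times k$ Gaussian matrix is
at least $\sqrt n-\sqrt k-t$ with probability $1-e^{-t^2/2}$. For complex $T$
we apply (i) and (ii) to the real and imaginary parts.

\section{The Galerkin spaces and their convergence}

In this section we define the approximation and establish the properties that
do not involve stability. Fix $\theta\in(0,1)$ and a small $\kappa\in(0,1)$,
and put $m=\theta/(1-\theta)$. Set
\begin{equation}\label{scales}
\lambda_j=4^{-j}h^{-1},\qquad
\mathcal J=\{j\ge0:\lambda_j\ge h^{-\theta}\},\qquad
r_j=\big\lfloor\kappa(h\lambda_j)^m\lambda_j^d\big\rfloor .
\end{equation}
For $j\in\mathcal J$, let $X_j$ be independent Gaussian matrices with $r_j$
columns. We define
\begin{equation}\label{space}
H_j=\lambda_j^{-d/2}\Psi_{\lambda_j}X_j,\qquad
W_h=\{u\in\V_h:\ H_j^*u=0\ \text{ for all }j\in\mathcal J\}.
\end{equation}
Thus each constraint on $u=\sum_{k\le N}u_ke_k$ has the form
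$\sum_k\xi_k\psi(\nu_k/\lambda_j^2)u_k=0$.

Let $P_h$ be the $L^2$-orthogonal projection onto $W_h$ and
$L_h=P_hL|_{W_h}$. The Galerkin system is
\begin{equation}\label{gal}
\ddot u_h+L_hu_h+P_h(a\dot u_h)=0,\qquad u_h(t)\in W_h .
\end{equation}
Its generator on $W_h\times W_h\subset\mathcal H$ is denoted by $\A_h$, and
$M_h(\omega)$ is the constant in \eqref{hautus} for the pair $L_h$,
$B|_{W_h}$. Let $\mathcal P_h$ be the orthogonal projection of $\mathcal H$
onto $W_h\times W_h$.

For $j\in\mathcal J$ we have $h^m\lambda_j^{m+1}\ge1$. Hence, for small $h$,
\begin{equation}\label{ranks}
r_j\ge\tfrac\kappa2\lambda_j^{d-1}\ge\tfrac\kappa2h^{-\theta},\qquad
\sum_{i>j}r_i\le\frac{r_j}{14}.
\end{equation}
An event is said to hold \emph{with high probability} if its probability is at
least $1-\exp(-ch^{-\theta})$ for $h\le h_0$. Since $\mathcal J$ has
$O(|\log h|)$ elements, any fixed number of applications of
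Lemma \ref{lem-gauss} to each block $X_j$, or to each pair of blocks, succeeds
with high probability.

\begin{theorem}\label{th-conv}
There is $\kappa_0=\kappa_0(\Omega,q)>0$ such that, for $\kappa\le\kappa_0$,
the following holds almost surely. For all small $h$ we have
$\dim W_h\ge(1-C_0\kappa)N\ge N/2$ and
\begin{equation}\label{approx}
\inf_{v_h\in W_h}\|\nabla(v-v_h)\|\le
C_0h^{\theta\sigma}\|L_0^{(1+\sigma)/2}v\|,\qquad0\le\sigma\le2q-1 .
\end{equation}
For all $A$, all $a$ and all $U\in\mathcal H$, as $h\to0$,
\begin{equation}\label{conv}
\A_h^{-1}\mathcal P_hU\to\A^{-1}U,\qquad
e^{t\A_h}\mathcal P_hU\to e^{t\A}U\quad\text{locally uniformly in }t\ge0 .
\end{equation}
\end{theorem}

Later we shall impose the constraints in stages. For $I\subset\mathcal J$, let
$W_I$, $P_I$, $L_I$ be defined like $W_h$, $P_h$, $L_h$, using only the blocks
$j\in I$. Let $\lambda_I$ be the least of $h^{-1}$ and the $\lambda_j$,
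$j\in I$, and put
\begin{equation}\label{defY}
Y_Iv=\Big(L_0^{1/2}(1-\PP_h)v,\ (\lambda_jH_j^*v)_{j\in I}\Big).
\end{equation}

\begin{lemma}\label{lem-proj}
If $\kappa\le\kappa_0$, then with high probability the following statements
hold for all $I\subset\mathcal J$.
\begin{enumerate}
\item[\rm(i)] $\|H_j\|\le C_0$, and
$|b|\le C_0\|\PP_h\sum_{j\in I}H_jb_j\|$ for all $b=(b_j)_{j\in I}$.
\item[\rm(ii)] $\|Y_Iv\|\le C_0\lambda_I^{-\sigma}\|L_0^{(1+\sigma)/2}v\|$ for
$0\le\sigma\le2q-1$.
\item[\rm(iii)] There is a projection $\Gamma_I$ onto $W_I$, of norm at most
$C_0$ on $L^2(\Omega)$ and on $H^1_0(\Omega)$, with
$\|\nabla(v-\Gamma_Iv)\|+\lambda_I\|v-\Gamma_Iv\|\le C_0\|Y_Iv\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $g(t)=\min(t^q,t^{-1})$. Lemma \ref{lem-gauss} (i), with
$T=(\psi/g)(L_0/\lambda_j^2)$, gives
$|H_j^*v|\le C_0\|g(L_0/\lambda_j^2)v\|$. Moreover,
$$
\sum_{j\in I}g(\nu/\lambda_j^2)^2\le C_0,\qquad
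\sum_{j\in I}\lambda_j^2g(\nu/\lambda_j^2)^2\le
C_0\,\nu\min(1,\nu/\lambda_I^2)^{2q-1}.
$$
Therefore $H=(H_j)_{j\in I}$ has norm at most $C_0$, and (ii) holds.

Let $\Theta_j$ be the spectral projection of $L_0$ on
$(\lambda_j^2/16,\lambda_j^2]$. By \eqref{weyl},
$\tau_j=\tr(\Psi_{\lambda_j}\Theta_j)\asymp\lambda_j^d$. The operators
$Z_j=\lambda_j^{d/2}\tau_j^{-1}\Theta_jX_j$ have orthogonal ranges in $\V_h$,
and $\|Z_j\|\le C_0$. We claim that
\begin{equation}\label{gram}
\|H_i^*Z_j-\delta_{ij}\mathrm{Id}\|\le C_0\sqrt\kappa\,16^{-|i-j|}.
\end{equation}
For $i=j$ this is Lemma \ref{lem-gauss} (ii). For $i\ne j$, the operator
$Z_j^*\Psi_{\lambda_i}$ is independent of $X_i$ and has rank at most $r_j$.
Lemma \ref{lem-gauss} (i) gives
$$
\|H_i^*Z_j\|\le C_0\sqrt\kappa\,\big(1+(\lambda_j/\lambda_i)^{d/2}\big)
\|\Psi_{\lambda_i}\Theta_j\|,
$$
and \eqref{gram} follows from the behaviour of $\psi$ at $0$ and at infinity.

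For small $\kappa$, Schur's test shows that $H^*Z$ is within $\frac12$ of the
identity, both for the norm $|b|$ and for the norm
$(\sum\lambda_j^2|b_j|^2)^{1/2}$. Since $Z^*\PP_hH=(H^*Z)^*$, we obtain (i).
Finally, put
$$
\Gamma_I=\big(1-Z(H^*Z)^{-1}H^*\big)\PP_h .
$$
This is a projection onto $W_I$, bounded on $L^2(\Omega)$. We have
$\|\nabla Zb\|^2+\lambda_I^2\|Zb\|^2\le C_0\sum\lambda_j^2|b_j|^2$. By (ii)
with $\sigma=0$, applied to $(1-\PP_h)v$, we also have
$\sum\lambda_j^2|H_j^*\PP_hv|^2\le C_0\|Y_Iv\|^2$. These bounds give the
estimate in (iii), which together with (ii) gives boundedness on
$H^1_0(\Omega)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-conv}]
There are at most $2\kappa h^{-d}$ constraints. Estimate \eqref{approx} follows
from Lemma \ref{lem-proj} and the Borel--Cantelli lemma. Since $L_h^{-1}P_hf$
is the Ritz projection of $L^{-1}f$,
$$
\langle(L^{-1}-L_h^{-1}P_h)f,f\rangle
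=\min_{v_h\in W_h}\|L^{1/2}(L^{-1}f-v_h)\|^2 .
$$
Taking $\sigma=1$ in \eqref{approx}, we get
\begin{equation}\label{crude}
\|L^{-1}-L_h^{-1}P_h\|\le Ch^{2\theta}.
\end{equation}
Now $\mathcal P_h\to1$ strongly, $\A^{-1}(f,g)=(-L^{-1}(af+g),f)$, and
$\A_h^{-1}$ is given by the same formula with $L_h^{-1}P_h$ in place of
$L^{-1}$. This proves the first limit in \eqref{conv}. By a Neumann series the
resolvents converge near $0$, and the second limit follows from the
Trotter--Kato theorem (\cite{IK}).
\end{proof}

From now on we work on the event of Lemma \ref{lem-proj}. We need two more
consequences of it.

\begin{lemma}\label{lem-freq}
There is $c_1>0$ such that, if $u\in W_I$, $\omega>0$ and
$\|(L_I-\omega^2)u\|\le c_1\omega^2\|u\|$, then for all $\lambda>0$
$$
\|\Psi_\lambda u\|\ge c\,\|u\|
\min\{\psi(\nu/\lambda^2):c_1\omega^2\le\nu\le\omega^2/c_1\}.
$$
\end{lemma}
\begin{proof}
Let $\|u\|=1$, so that $\|\nabla u\|\le C\omega$. Let $u_-$ and $u_+$ be the
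spectral parts of $u$ with $L_0<c_1\omega^2$ and $L_0>\omega^2/c_1$. Then
$\|u_+\|\le C\sqrt{c_1}$. Testing $(L_I-\omega^2)u$ against $\Gamma_Iu_-$ gives
$$
\omega^2|\langle u,\Gamma_Iu_-\rangle|\le
C\|\nabla u\|\|\nabla u_-\|+Cc_1\omega^2\le C\sqrt{c_1}\,\omega^2 .
$$
Since $\Gamma_Iu=u$, for small $c_1$ we obtain
$\frac12\le|\langle u,\Gamma_I(u-u_-)\rangle|\le C_0\|u-u_-\|$. Hence
$\|u-u_--u_+\|\ge c$.
\end{proof}

\begin{lemma}\label{lem-trace}
If $\kappa_0(\Omega,q)$ is small enough, then for each $a$ there is
$\beta\in(0,1)$ such that, with high probability, $B|_{W_I}$ has at least
$\beta N$ singular values $\ge\beta$ for every $I\subset\mathcal J$.
\end{lemma}
\begin{proof}
By \eqref{weyl} and Fatou's lemma, $\tr(B\PP_hB)\ge\frac34c_dh^{-d}\int a$ for
small $h$. By Lemma \ref{lem-proj} (i), $\PP_h-P_I\le C_0\PP_hHH^*\PP_h$. So
Lemma \ref{lem-gauss} (i) and \eqref{kernel} give
$$
\tr\big(B(\PP_h-P_I)B\big)\le
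C_0\sum_jr_j\lambda_j^{-d}\|B\Psi_{\lambda_j}\PP_h\|_2^2
\le C_0\kappa h^{-d}\int_\Omega a .
$$
If $C_0\kappa\le c_d/4$, then $\|BP_I\|_2^2\ge cN$. The claim follows because
$BP_I$ is bounded and has rank at most $N$.
\end{proof}

\section{Uniform exponential stability}

In this section and the next we fix $\kappa\le\kappa_0$ and assume that
\begin{equation}\label{reg}
D(L^s)\subset D(L_0^s)\quad\text{and}\quad\theta<\frac{4s-2}{4s-1}
\qquad\text{for some integer }1\le s\le q .
\end{equation}
If $\theta<2/3$, this holds with $s=1$ for every $A$. The second condition in
\eqref{reg} means that
$$
\gamma:=\min(1,\,4s-2-m)>0 .
$$
Our main result is the following.

\begin{theorem}\label{th-exp}
Consider the assertion that $\{e^{t\A}\}_{t\ge0}$ is exponentially stable if
and only if there are $C,c>0$ with
$$
\sup_h\|e^{t\A_h}\|\le Ce^{-ct},\qquad t\ge0 .
$$
\begin{enumerate}
\item[\rm(a)] For each Lipschitz $A$ satisfying \eqref{reg} and each $a$, the
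assertion holds almost surely.
\item[\rm(b)] Almost surely, the assertion holds simultaneously for all
$A\in C^\infty(\overline\Omega)$ satisfying \eqref{reg} and all $a$ having a
positive lower bound on some ball.
\end{enumerate}
\end{theorem}

We deduce the theorem from three estimates, none of which assumes any stability
of \eqref{sys}.

\begin{lemma}\label{lem-key}
Almost surely, in either of the senses {\rm(a)} and {\rm(b)}, there are
constants $C,c,p$ and $C_K$, $K\in\mathbb N$, depending on $A$ and $a$, such
that for each $K$ and all small $h$,
\begin{align}
&\|(L_h-z)^{-1}P_h-(L-z)^{-1}\|\le C\frac{(h^\theta\omega)^\gamma}{\omega},
&&z=\omega^2+2i\omega,\quad2\le\omega\le ch^{-\theta},\label{key1}\\
&M_h(\omega)\le C_K,&&\omega\ge h^{-\theta}/K,\label{key2}\\
&M_h(\omega)\le Ch^{-p},&&\omega\ge0 .\label{key3}
\end{align}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th-exp}]
Uniform exponential stability passes to the limit by \eqref{conv}. Conversely,
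by Lemmas \ref{lem-crit} and \ref{lem-hautus}, we must bound $M_h(\omega)$
uniformly, given that $M(\omega)$ is bounded. Functions in $\V_h$ are analytic
in $\Omega$, so $B$ is injective on $\V_h$ and each single $M_h$ is bounded. We
may therefore take $h$ small.

Let $u\in W_h$ and $w=(L_h-\omega^2)u$. If $v\in D(L)$ satisfies
$(L-\omega^2)v=w+\varrho(u-v)$ for a number $\varrho$, then \eqref{hautus}
applied to $v$ gives
\begin{equation}\label{transfer}
\|u\|\le M(\omega)\Big(\|Bu\|+\om^{-1}\|w\|
+C\big(1+|\varrho|\om^{-1}\big)\|u-v\|\Big).
\end{equation}
First take $v=L^{-1}(\omega^2u+w)$ and $\varrho=\omega^2$. By \eqref{crude},
$\|u-v\|\le Ch^{2\theta}(\omega^2\|u\|+\|w\|)$. Hence
\begin{equation}\label{low}
M_h(\omega)\le CM(\omega)\qquad\text{whenever}\quad
h^{2\theta}\om^3M(\omega)\le c .
\end{equation}
This covers $\omega\le2$. For $2\le\omega\le h^{-\theta}/K$, take
$v=(L-z)^{-1}(w-2i\omega u)$ and $\varrho=-2i\omega$. Since
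$u=(L_h-z)^{-1}(w-2i\omega u)$, \eqref{key1} gives
$\|u-v\|\le CK^{-\gamma}(\|u\|+\omega^{-1}\|w\|)$. We fix $K$ so large that the
resulting multiple of $\|u\|$ in \eqref{transfer} is absorbed. The remaining
frequencies are covered by \eqref{key2}.
\end{proof}

The rest of this section proves Lemma \ref{lem-key}, in several lemmas. In
them, all constants, including those in the phrase ``with high probability'',
are independent of $h$, $\omega$ and $\eta$. They may depend on $a$, and they
depend on $A$ only through $s$ and an upper bound for
\begin{equation}\label{class}
\|A\|_{\rm Lip}+\|A\|_\infty+\|A^{-1}\|_\infty+\|L_0L^{-1}\|+\|L_0^sL^{-s}\| .
\end{equation}
For $\omega\ge1$ and $\omega\le\eta\le\omega^2$ we write
$$
R=(L-\omega^2-i\eta)^{-1},\qquad S=(L+\omega^2)^{-1},\qquad
\zeta=2\omega^2+i\eta ,
$$
so that $R-S=\zeta SR$. The first lemma concerns only the continuous operator.

\begin{lemma}\label{lem-spec}
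\begin{enumerate}
\item[\rm(i)] $L$ has at most $C\eta\omega^{d-2}$ eigenvalues within $2\eta$ of
$\omega^2$.
\item[\rm(ii)] For $\lambda\ge\omega$ we have
$\|S\Psi_\lambda\|_2^2\le C\lambda^{d-4}$ and
$$
\eta\|R\Psi_\lambda\|_2^2\le\big|\tr\big(\Psi_\lambda(R-S)\Psi_\lambda\big)\big|
\le C\omega\lambda^{d-3}.
$$
\item[\rm(iii)] There is $c_2>0$ such that, if $\eta\le c_2\omega^2$, then $RB$
has at least $c_2\eta\omega^{d-2}$ singular values $\ge c_2/\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Cover $\Omega$ by $O(\omega^d)$ cubes $Q$ from a grid of side $\ell/\omega$,
where $\ell$ is a small constant. Extend functions by zero and put
$\|f\|_\sharp=\sum_Q\|f\|_{L^2(Q)}$.

{\bf Step 1.} We show that
\begin{equation}\label{mor}
|\langle Rf,f\rangle|\le C\omega^{-2}\|f\|_\sharp^2 .
\end{equation}
Dilate the variable by the factor $\omega$. In the new variable the cubes have
side $\ell$, and we consider the equation $(L-1-i\varepsilon)u=f$, where
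$\varepsilon=\eta/\omega^2\in[\omega^{-1},1]$ and
$|\nabla A|\le C\varepsilon$. Multiplication by $\bar u$ gives
\begin{equation}\label{Nbound}
\mathcal N:=\varepsilon\|u\|_{H^1}^2\le
C\varepsilon\|u\|^2+C\varepsilon\int|f||u|\le C\int|f||u| .
\end{equation}
Let $\Xi$ be a real vector field, $\phi$ a real function, and $\mathbf n$ the
outer normal. Multiplying by $2\,\Xi\cdot\nabla\bar u$ and by $\phi\bar u$ and
taking real parts, we obtain
\begin{align}
&\int2\re\sum_l(A\nabla u\cdot\nabla\Xi_l)\,\partial_l\bar u
-\int\dv\Xi\,\big(A\nabla u\cdot\nabla\bar u-|u|^2\big)\notag\\
&\qquad=\int_{\partial}(\Xi\cdot\mathbf n)A\nabla u\cdot\nabla\bar u
+2\re\int f\,\Xi\cdot\nabla\bar u+O(\|\Xi\|_\infty\mathcal N),\label{rellich}\\
&\int\phi\big(A\nabla u\cdot\nabla\bar u-|u|^2\big)
=\re\int\phi f\bar u-\re\int\bar u\,A\nabla u\cdot\nabla\phi ,\label{lagr}
\end{align}
where $\int_\partial$ is the integral over the boundary. Let $\Xi^0$ be the
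dilate of a fixed smooth field on $\overline\Omega$ with
$\Xi^0\cdot\mathbf n\ge c$ almost everywhere on the boundary. Its derivative is
$O(\varepsilon)$, so \eqref{rellich} gives
\begin{equation}\label{bdry}
\int_\partial|\nabla u|^2\le C\mathcal N+C\int|\Xi^0||f||\nabla u| .
\end{equation}

Take any point of the domain as the origin, and make a linear change of
variables so that $A(0)=\mathrm{Id}$. Then
$|A-\mathrm{Id}|\le C\varepsilon|x|$. For $\rho\ge1$ let
$g=(\rho^2+|x|^2)^{1/2}$. We have $\nabla^2g\ge\rho^2g^{-3}$ and
$|\nabla^kg|\le Cg^{1-k}$ for $k\le4$. Use \eqref{rellich} with $\Xi=\nabla g$
and \eqref{lagr} with $\phi=\Delta g$. In the first term of \eqref{rellich} and
the last term of \eqref{lagr}, replacing $A$ by the identity costs
$O(\mathcal N)$. The latter term then equals $\frac12\int\Delta^2g\,|u|^2$. So
$$
\rho^2\int g^{-3}|\nabla u|^2\le C\int g^{-3}|u|^2+C\mathcal N
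+C\int_\partial|\nabla u|^2+C\int|f|\big(|\nabla g||\nabla u|+g^{-1}|u|\big).
$$
On the other hand, \eqref{lagr} with $\phi=g^{-3}$ and Young's inequality give
$$
\int g^{-3}|u|^2\le C\int g^{-3}\big(|\nabla u|^2+|f||u|\big).
$$
For $\rho\ge\rho_0$ large, these two inequalities and \eqref{bdry} imply
\begin{equation}\label{local}
\frac1\rho\int_{|x|<\rho}\big(|u|^2+|\nabla u|^2\big)\le C\mathcal N
+C\int\Big(|\Xi^0|+\min\Big(1,\frac{1+|x|}\rho\Big)\Big)|f|(|u|+|\nabla u|),
\end{equation}
with $C$ independent of $\rho$. Take $\rho=\rho_0$, use \eqref{Nbound}, and
take the supremum over the origin. This gives
\begin{equation}\label{sup}
\sup_Q\|u\|_{H^1(Q)}\le C\|f\|_\sharp ,
\end{equation}
and \eqref{mor} follows on undoing the dilation.

{\bf Step 2.} Let $\Phi b=\sum_Qb_Q|Q|^{-1/2}\mathbf 1_{Q\cap\Omega}$, so that
$\|\Phi\|\le1$. Since $\eta\|Rf\|^2=\im\langle Rf,f\rangle$, \eqref{mor} gives
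\begin{equation}\label{upper}
\|R\Phi\|_2^2+\|RB\Phi\|_2^2\le C\omega^{d-2}/\eta .
\end{equation}
An eigenfunction $v$ counted in (i) satisfies $\|\nabla v\|\le C\omega\|v\|$.
For small $\ell$, Poincar\'e's inequality on the cubes gives
$|\Phi^*v|\ge\|v\|/2$. The number of these eigenvalues is therefore at most
$20\eta^2\|R\Phi\|_2^2$, which proves (i).

{\bf Step 3.} The first bound in (ii) follows from $\|L_0S\|\le C$ and
$\|L_0^{-1}\Psi_\lambda\|_2\le C\lambda^{d/2-2}$. Also
$\eta\|R\Psi_\lambda\|_2^2$ is the imaginary part of the trace in (ii). To
estimate this trace, write $R-S=\zeta S^2+\zeta^2SRS$. The first term
contributes $O(\omega^2\lambda^{d-4})$. The second contributes
$\zeta^2\int_\Omega\langle Rv_x,v_x\rangle dx$, where
$v_x=S\Psi_\lambda(\cdot,x)$.

Let $g_x(y)=e^{c\omega|y-x|}$ with $c$ small. Testing the equation
$(L+\omega^2)v_x=\Psi_\lambda(\cdot,x)$ against $g_x^2v_x$ and using
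\eqref{kernel}, we get $\|g_xv_x\|\le C\omega^{-2}\lambda^{d/2}$. By the
Cauchy--Schwarz and H\"older inequalities,
$\|v_x\|_\sharp\le C\|g_x^{1/4}v_x\|\le C\|v_x\|^{3/4}\|g_xv_x\|^{1/4}$. As
$\int\|v_x\|^2dx=\|S\Psi_\lambda\|_2^2$, we find
$$
\int_\Omega\|v_x\|_\sharp^2\,dx\le
C(\lambda^{d-4})^{3/4}(\omega^{-4}\lambda^d)^{1/4}=C\omega^{-1}\lambda^{d-3}.
$$
Now \eqref{mor} proves (ii).

{\bf Step 4.} We show that, when $\varepsilon=\eta/\omega^2$ is small,
\begin{equation}\label{lower}
\|RB\Phi\|_2^2\ge c\,\omega^{d-2}/\eta .
\end{equation}
Choose a compact set $\Omega_0\subset\Omega$ with
$\int_{\Omega_0}a^{1/2}>0$, and choose $\Xi^0$ to vanish near it. Note that
$\omega\ge1/\varepsilon$ is large. Return to the dilated variable, with the
origin in a cube $Q$ meeting the dilate of $\Omega_0$, and let
$f=a^{1/2}\mathbf 1_Q$. By \eqref{local}, \eqref{Nbound} and \eqref{sup},
$$
\rho^{-1}\|u\|^2_{L^2(|x|<\rho)}\le
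C\varepsilon\|u\|^2+C(\varepsilon+\rho^{-1})\|f\|^2 .
$$
Let $J(x)$ be the mean of $e^{i\xi\cdot x}$ over $|\xi|=1$. Then
$(\Delta+1)J=0$, $\|J\|^2_{H^1(|x|<\rho)}\le C\rho$, and $J\ge\frac12$ on $Q$
if $\ell$ is small. Let $v=\chi_0(x/\rho)J$, where $\chi_0$ is a smooth cutoff
supported in the unit ball and equal to $1$ for $|x|\le\frac12$. For small
$\varepsilon$, depending on $\rho$, the function $v$ is supported in the domain
and $\|(L-1+i\varepsilon)v\|\le C\rho^{-1/2}+C_\rho\varepsilon\le C\rho^{-1/2}$.
Testing the equation against $v$ gives
$$
\Big(\int f\Big)^2\le C\rho^{-1}\|u\|^2_{L^2(|x|<\rho)}
\le C\varepsilon\|u\|^2+C(\varepsilon+\rho^{-1})\|f\|^2 .
$$
Now sum over these cubes. The left side sums to at least $c\omega^d$ by the
Cauchy--Schwarz inequality, and $\sum_Q\|f\|^2\le C\omega^d$. Choosing $\rho$
large and then $\varepsilon$ small, we get
$\varepsilon\sum_Q\|u\|^2\ge c\omega^d$. This is \eqref{lower}.

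Finally, let $\Pi$ be the spectral projection of $L$ on
$|\mu-\omega^2|\le k\eta$. By \eqref{upper} with $k\eta$ in place of $\eta$,
$\|(1-\Pi)RB\Phi\|_2^2\le C\omega^{d-2}/(k\eta)$. So for a large fixed $k$,
the operator $\Pi RB\Phi$ still satisfies \eqref{lower}. Its rank is
$O(\eta\omega^{d-2})$ by (i), and its norm is $O(1/\eta)$. This proves (iii).
\end{proof}

Next we show that the constraints at frequencies much larger than $\omega$,
together with the cutoff $\PP_h$, perturb $R$ only slightly. Put
\begin{equation}\label{eta0}
\eta_0=\omega+h^m\omega^{m+2},\qquad R_I=(L_I-\omega^2-i\eta)^{-1}P_I .
\end{equation}

\begin{lemma}\label{lem-far}
There is $K_0$ with the following property. Let $K\ge K_0$,
$\lambda_I\ge K\omega$, $\eta_0\le\eta\le\omega^2$ and
$K\omega\le\lambda\le4K\omega$. Then with high probability
$$
\|R_I-R\|\le CK^{-\gamma}/\eta,\qquad
|\tr(\Psi_\lambda R_I\Psi_\lambda)|\le C\lambda^{d-2}.
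$$
The constants do not depend on $K$, $I$ or $\lambda$.
\end{lemma}
\begin{proof}
Write $Y=Y_I$. Its components are $Y^0=L_0^{1/2}(1-\PP_h)$ and $G_i^*$, where
$G_i=\lambda_iH_i$.

{\bf Step 1.} Let $S_I=(L_I+\omega^2)^{-1}P_I$ and $D=S-S_I$. As in the proof
of \eqref{crude}, $\langle Df,f\rangle$ is the squared distance from $Sf$ to
$W_I$ in the norm $\|(L+\omega^2)^{1/2}\cdot\|$. By
Lemma \ref{lem-proj} (iii), $0\le\langle Df,f\rangle\le C\|YSf\|^2$. Thus
$D^{1/2}=UYS$ for an operator $U$ with $\|U\|\le C$. Put
$F=(1-\zeta S)^{-1}=1+\zeta R$, so that $SF=R$. Since
$1+\zeta R_I=(F^{-1}+\zeta D)^{-1}$,
\begin{equation}\label{wood}
R_I-R=-FD^{1/2}\big(1+\zeta D^{1/2}FD^{1/2}\big)^{-1}D^{1/2}F,
\end{equation}
provided the inverse exists. We shall prove that
\begin{equation}\label{three}
\eta\|YR\|^2\le CK^{-\gamma},\qquad
\|\zeta(YS)F(YS)^*\|\le CK^{-\gamma},\qquad
\|YR\Psi_\lambda\|_2^2\le C\lambda^{d-2}.
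\end{equation}
By complex conjugation the same bounds hold with $R^*$ in place of $R$. For
large $K$, the second bound shows that the inverse in \eqref{wood} has norm at
most $2$. The first and third bounds then give the lemma, because
$|\tr(\Psi_\lambda R\Psi_\lambda)|\le C\lambda^{d-2}$ by
Lemma \ref{lem-spec} (ii).

Let $\chi$ be the spectral projection of $L$ on $[0,4\omega^2]$. We have
$\|F(1-\chi)\|\le2$, and $\|YS\|\le C/(K\omega)$ by Lemma \ref{lem-proj} (ii).
So the contributions of $1-\chi$ satisfy \eqref{three}. It remains to treat the
contributions of $\chi$.

{\bf Step 2.} Put $\epsilon_i=(\omega/\lambda_i)^\gamma$, so that
$\sum_{i\in I}\epsilon_i\le CK^{-\gamma}$. By \eqref{reg},
$\|\Psi_{\lambda_i}\chi\|\le C(\omega/\lambda_i)^{2s}$ and
$\|Y^0\chi\|\le Ch^{-1}(h\omega)^{2s}$. Using $\eta\ge h^m\omega^{m+2}$ and
Lemma \ref{lem-spec} (ii), we obtain
\begin{equation}\label{sizes}
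r_i\lambda_i^{2-d}\|\Psi_{\lambda_i}\chi\|^2\le C\eta\epsilon_i,\qquad
\lambda_i^{2-d}\|R\Psi_{\lambda_i}\|_2^2\le\frac{C\epsilon_i}\eta,\qquad
\|Y^0\chi\|^2\le C\eta K^{-\gamma}.
\end{equation}
Lemma \ref{lem-gauss} (i) now gives
\begin{equation}\label{RG}
\|\chi RG_i\|^2\le C\epsilon_i/\eta,\qquad
\|G_i^*\chi R\Psi_\lambda\|_2^2\le C\eta\epsilon_i\|R\Psi_\lambda\|_2^2
\le C\epsilon_i\lambda^{d-2}.
\end{equation}
Summing over $i$ and adding the contribution of $Y^0$ proves the first and
third bounds in \eqref{three}.

{\bf Step 3.} For the second bound, let $T=\zeta SR\chi$, and note that
$\|\zeta S\|\le3$. By Lemma \ref{lem-spec} (ii), and since
$R-S-T=\zeta SF(1-\chi)S$, we have
$|\tr(\Psi_{\lambda_i}T\Psi_{\lambda_i})|\le C\omega\lambda_i^{d-3}$. Hence
Lemma \ref{lem-gauss} (ii) and \eqref{sizes} give
$$
\|G_i^*TG_i\|\le C\lambda_i^{2-d}\Big(\omega\lambda_i^{d-3}
+\sqrt{r_i}\,\|\Psi_{\lambda_i}\chi\|\,\|R\Psi_{\lambda_i}\|_2
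+\frac{r_i}\eta\|\Psi_{\lambda_i}\chi\|^2\Big)\le C\epsilon_i .
$$
For $i<k$, the operator $G_k^*T\Psi_{\lambda_i}$ is independent of $X_i$ and
has rank at most $r_k\le r_i$. By Lemma \ref{lem-gauss} (i), \eqref{sizes} and
\eqref{RG},
$$
\|G_k^*TG_i\|\le C\sqrt{r_i}\,\lambda_i^{1-d/2}\|\Psi_{\lambda_i}\chi\|\,
\|\chi RG_k\|\le C\sqrt{\epsilon_i\epsilon_k}.
$$
The transposed block has the same norm. So the block matrix $(G_k^*TG_i)$ has
norm at most $C\sum\epsilon_i$. The row and the column containing $Y^0$ have
norm at most $C\|Y^0\chi\|\,\|YR\|\le CK^{-\gamma}$. This completes the proof
of \eqref{three}.
\end{proof}

We can now treat the intermediate frequencies. Since all the operators in
\eqref{hautus} are real, it suffices from now on to consider real $u$.

\begin{lemma}\label{lem-mid}
For every sufficiently large $K$ there are $C_K,\varepsilon_K>0$ such that, for
each $\omega\in[h^{-\theta}/K,\ \varepsilon_K/h]$, we have
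$M_h(\omega)\le C_K$ with high probability.
\end{lemma}
\begin{proof}
Take $\varepsilon_K\le1/K$. There is $j\in\mathcal J$ with
$K\omega\le\lambda_j<4K\omega$. Write $X=X_j$, $r=r_j$,
$\Psi=\Psi_{\lambda_j}$, $I=\{i:i<j\}$ and $\eta=\eta_0$. By \eqref{scales} and
\eqref{ranks},
\begin{equation}\label{rsize}
\tfrac\kappa4K^{d-1}\eta\omega^{d-2}\le r\le C_K\eta\omega^{d-2}.
\end{equation}
The ratio $\eta/\omega^2=\omega^{-1}+(h\omega)^m$ is as small as we wish, given
$K$, if $\varepsilon_K$ and $h$ are small.

{\bf Step 1.} Let $\Pi$ be the spectral projection of $L_I$ on
$|\mu-\omega^2|\le\eta$, and put
$$
R^\flat=(L_I-\omega^2)^{-1}(P_I-\Pi),\qquad\|R^\flat\|\le1/\eta .
$$
On $\Ran\Pi$, the operator $\eta R_I$ is bounded below by $2^{-1/2}$. For large
$K$, Lemma \ref{lem-far} shows that $\eta R$ is bounded below there by
$\frac12$. So Lemma \ref{lem-spec} (i) and \eqref{rsize} give
$\operatorname{rank}\Pi\le C\eta\omega^{d-2}\le r/8$. By the spectral theorem,
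$|R^\flat-\re R_I|\le\im R_I$ and $\eta(R^\flat)^2\le2\im R_I$. Hence
Lemma \ref{lem-far} and \eqref{rsize} give
$$
|\tr(\Psi R^\flat\Psi)|+\eta\|R^\flat\Psi\|_2^2\le C_K\,r/\eta .
$$
Since $R^\flat$ is independent of $X$, Lemma \ref{lem-gauss} (i), (ii) yield
\begin{equation}\label{two}
\|R^\flat\Psi X\|\le C_K\sqrt r/\eta,\qquad
\|X^*\Psi R^\flat\Psi X\|\le C_K\,r/\eta .
\end{equation}

Let $u\in W_h$ and $w=(L_h-\omega^2)u$. The orthogonal complement of $W_h$ in
$W_I$ is the sum of the ranges of $P_IH_i$, $i\ge j$. Hence
$(L_I-\omega^2)u-w$ lies in this sum. Applying $R^\flat$, we obtain
\begin{equation}\label{decomp}
u=y+R^\flat\Psi Xb+R^\flat w,\qquad b\in\R^r,\quad
y\in\mathcal Y:=\Ran\Pi+\sum_{i>j}\Ran(R^\flat H_i).
\end{equation}
The space $\mathcal Y$ is independent of $X$, and $\dim\mathcal Y\le r/4$ by
\eqref{ranks}. Put
$$
\delta=\|Bu\|+\eta^{-1}\|w\| .
$$

{\bf Step 2.} We estimate $b$ by means of the damping. Choose
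$\eta_1=C_K\eta$ with $\eta_1\ge\eta$ and $c_2\eta_1\omega^{d-2}\ge6r$. Apply
Lemma \ref{lem-spec} (iii) and Lemma \ref{lem-far} with $\eta_1$ in place of
$\eta$. For large $K$, the operator $(L_I-\omega^2-i\eta_1)^{-1}P_IB$ has at
least $6r$ singular values $\ge c_2/(2\eta_1)$. Removing $\Ran\Pi$ costs at
most $r/8$ of them, and replacing the resolvent by $R^\flat$ on the complement
does not decrease them. So there is a space of dimension at least $4r$,
orthogonal to $B\mathcal Y$, on which
$$
\|R^\flat B\varphi\|\ge\frac{c_2}{2\eta_1}\|\varphi\| .
$$
For $\varphi$ in this space, $v=R^\flat B\varphi$ satisfies
$\|(L_I-\omega^2)v\|\le C\eta_1\|v\|\le c_1\omega^2\|v\|$. By
Lemma \ref{lem-freq}, $\|\Psi v\|\ge c_K\|v\|$.

Let $P$ be the orthogonal projection onto $(B\mathcal Y)^\perp$. We have shown
that $\Psi R^\flat BP$, and hence its adjoint $PBR^\flat\Psi$, has at least
$4r$ singular values $\ge c_K/\eta$. This operator is independent of $X$.
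Applying $PB$ to \eqref{decomp} and using Lemma \ref{lem-gauss} (iii), we get
\begin{equation}\label{bbound}
\frac{\sqrt r}{\eta}\,|b|\le C_K\|PBR^\flat\Psi Xb\|\le C_K\delta .
\end{equation}

{\bf Step 3.} We estimate $y$ by means of the constraint $X^*\Psi u=0$. By
\eqref{decomp}, \eqref{two} and \eqref{bbound},
$$
\|u-y\|\le C_K\delta,\qquad
|X^*\Psi y|\le|X^*\Psi R^\flat\Psi Xb|+|X^*\Psi R^\flat w|
\le C_K\sqrt r\,\delta .
$$
Lemma \ref{lem-gauss} (iv), applied to $\Psi\mathcal Y$, gives
$\|\Psi y\|\le C_K\delta$. Therefore $\|\Psi u\|\le C_K\delta$. If
$\|w\|\le c_1\omega^2\|u\|$, Lemma \ref{lem-freq} gives $\|u\|\le C_K\delta$.
In the opposite case the same bound is immediate. Since $\eta\ge\omega$, the
lemma follows.
\end{proof}

The last lemma is valid at all frequencies, and its bound is uniform near
$h^{-1}$.

\begin{lemma}\label{lem-top}
There is $p>0$ such that, for each $\omega\ge0$, with high probability
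$$
M_h(\omega)\le C\big(1+(h\om)^{-1}\big)^p .
$$
\end{lemma}
\begin{proof}
The spectrum of $L_h$ lies in an interval $[c,Ch^{-2}]$. So $M_h$ is bounded
outside a range $c\le\omega\le C/h$, and we assume that $\omega$ is in this
range. Write $X=X_0$, $r=r_0\asymp N$, $\Psi=\Psi_{1/h}$ and
$I=\mathcal J\setminus\{0\}$. Put $N_1=\dim W_I\ge N/2$ and
$T=h^2(L_I-\omega^2)$, so that $\|T\|\le C$.

{\bf Step 1.} We show that there is $\varepsilon_0>0$ such that the spectral
projection $\Pi$ of $T$ on $[-\varepsilon_0,\varepsilon_0]$ has rank at most
$r/4$. By interlacing and \eqref{ranks}, it suffices to show that
$L_\emptyset=\PP_hL|_{\V_h}$ has at most $r/8$ eigenvalues within
$\varepsilon_0h^{-2}$ of $\omega^2$.

Let $Q\subset\Omega$ run over the cubes of a grid of side $h^{1/2}$, with
centres $x_Q$. Consider the orthonormal functions
$f=|Q|^{-1/2}\mathbf 1_Qe^{i\xi\cdot x}$, where
$$
\xi\in2\pi h^{-1/2}\mathbb Z^d,\qquad h|\xi|\le1-\varepsilon_0,\qquad
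|A(x_Q)\xi\cdot\xi-\omega^2|\ge2\varepsilon_0h^{-2}.
$$
By \eqref{weyl}, there are at least $(1-C\varepsilon_0-o(1))N$ of them. Cut $f$
off smoothly in a layer of width $h^{3/4}$ along $\partial Q$. The resulting
function $\tilde f$ satisfies $\|f-\tilde f\|=o(1)$ and
$$
\|(L_0-|\xi|^2)\tilde f\|+\|(L-A(x_Q)\xi\cdot\xi)\tilde f\|=O(h^{-7/4}).
$$
Since $h|\xi|\le1-\varepsilon_0$, it follows that
$\|L_0(1-\PP_h)\tilde f\|=o(h^{-2})$. As $\|Lv\|\le C\|L_0v\|$, we obtain
$\|f-\PP_h\tilde f\|=o(1)$ and
$\|(L_\emptyset-A(x_Q)\xi\cdot\xi)\PP_h\tilde f\|=o(h^{-2})$. Let $\Pi'$ be the
spectral projection of $L_\emptyset$ on
$|\mu-\omega^2|>\varepsilon_0h^{-2}$. Then $\|\Pi'f\|=1-o(1)$, uniformly in
$f$. So $\operatorname{rank}\Pi'\ge(1-C\varepsilon_0-o(1))N$, and the claim
follows for small $\varepsilon_0$.

{\bf Step 2.} Let $\tau=c(h\omega)^{2q}\le1$, and let
$\varepsilon=(\tau/C')^{4/\beta}$, with $\beta$ from Lemma \ref{lem-trace} and
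$C'$ large. It suffices to show that, with high probability, there is no
$u\in W_h$ with
\begin{equation}\label{bad}
\|u\|=1,\qquad\|Bu\|+h^2\|(L_h-\omega^2)u\|\le\varepsilon .
\end{equation}
Suppose that $u$ satisfies \eqref{bad}. By Lemma \ref{lem-freq}, we have
$\|\Psi u\|\ge\tau$ if the constant in $\tau$ is small. The orthogonal
complement of $W_h$ in $W_I$ is the range of $P_IH_0$. So there is $b\in\R^r$
with
\begin{equation}\label{eqs}
\|Tu-P_IH_0b\|\le\varepsilon,\qquad H_0^*u=0 .
\end{equation}
Lemma \ref{lem-proj} (i) gives $|b|\le C_0\|P_IH_0b\|\le C$. It also gives
$\|u-\Pi u\|\le\|Tu\|/\varepsilon_0\le C(|b|+\varepsilon)$. By Step 1 and
Lemma \ref{lem-gauss} (iv),
$$
c\|\Psi\Pi u\|\le|H_0^*\Pi u|=|H_0^*(u-\Pi u)|\le C(|b|+\varepsilon).
$$
Thus $\tau\le C(|b|+\varepsilon)$. For large $C'$ we conclude that
$c\tau\le|b|\le C$.

{\bf Step 3.} Condition on the blocks in $I$. By Lemma \ref{lem-trace}, the set
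$$
\{u\in W_I:\ \|u\|=1,\ \|Bu\|\le\varepsilon,\ \|\Psi u\|\ge\tau\}
$$
has radius $O(\varepsilon)$ in a subspace of dimension at least $\beta N$. So
it contains an $\varepsilon$-net with at most
$C^N\varepsilon^{\beta N-N_1}$ points. The set $\{c\tau\le|b|\le C\}$ contains
an $\varepsilon$-net with at most $(C/\varepsilon)^r$ points. By \eqref{eqs},
some pair $(u',b')$ of net points satisfies
\begin{equation}\label{net}
\|P_IH_0b'-Tu'\|\le C\varepsilon,\qquad|\pi H_0^*u'|\le C\varepsilon,
\end{equation}
where $\pi$ is the orthogonal projection of $\R^r$ onto $(b')^\perp$.

For a fixed pair, the two events in \eqref{net} are independent, since they
depend on $Xb'$ and $X\pi$ respectively. The vector $P_IH_0b'$ is Gaussian in
$W_I$ with covariance $h^d|b'|^2P_I\Psi^2P_I$. By interlacing and
$\nu_k\asymp k^{2/d}$,
$$
\det\big(P_I\Psi^2|_{W_I}\big)\ge c^N\prod_{k\le N}(h^2\nu_k)^{2q}\ge c^N .
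$$
Bounding the density by its maximum, we see that the first event has
probability at most $(C\varepsilon/\tau)^{N_1}$. The vector $\pi H_0^*u'$ has
$r-1$ independent coordinates of variance $h^d\|\Psi u'\|^2\ge h^d\tau^2$. So
the second event has probability at most $(C\varepsilon/\tau)^{r-1}$. The
probability that some pair satisfies \eqref{net} is therefore at most
$$
C^N\varepsilon^{\beta N-1}\tau^{-2N}\le C^N(C')^{-2N}\le e^{-N}
$$
for large $C'$ and small $h$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-key}]
Fix $A$, $a$, $K$ and $\omega$; we may assume that $K$ is large. Estimate
\eqref{key3} holds with high probability by Lemma \ref{lem-top}, and
\eqref{key2} by Lemmas \ref{lem-mid} and \ref{lem-top}. For
$2\le\omega\le h^{-\theta}/K_0$ we have $\eta_0\le2\omega\le\omega^2$. So
\eqref{key1} holds with high probability by Lemma \ref{lem-far}, with
$I=\mathcal J$, $\eta=2\omega$, and $h^{-\theta}/\omega$ in place of $K$.

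Only frequencies $\omega\le C/h$ need attention, since $M_h$ is always bounded
beyond that range. Suppose that $\omega$ is changed by at most $h^{p+3}$, and
$A$ by at most $h^{p+3}$ in the supremum norm. Then $L_h-\omega^2$ changes by
$O(h^{p+1})$ in norm. The two resolvents in \eqref{key1} change by
$O(h^{p+3})$, because they are uniformly bounded from $L^2(\Omega)$ to
$H^1_0(\Omega)$. Hence \eqref{key1}--\eqref{key3} persist with larger
constants. A union bound over a grid of $O(h^{-p-4})$ frequencies and the
Borel--Cantelli lemma prove the statement in the sense (a).

For (b), note that \eqref{key1} does not involve $a$, and that \eqref{key2} and
\eqref{key3} remain true when $a$ is increased. So it suffices to treat the
countably many dampings $a=k^{-1}\mathbf 1_O$, where $k\in\mathbb N$ and
$O\subset\Omega$ is a ball with rational centre and radius. Fix one of them,
fix $s$, and fix an integer bound for \eqref{class}. This determines $p$.
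Choose an integer $n$ with $d(p+3)/n<\theta$, and fix an integer bound for
$\|A\|_{C^n}$. The set of coefficients obeying these bounds contains an
$h^{p+3}$-net, for the supremum norm, with at most
$\exp(Ch^{-d(p+3)/n})$ elements (\cite{KT}). Each element and each frequency of
the grid has failure probability at most $\exp(-ch^{-\theta})$. So the union
bound is again summable in $h$. Intersecting the countably many events of
probability one proves (b).
\end{proof}

This completes the proof of Theorem \ref{th-exp}.

\begin{remark}
By Haraux's theorem \cite{Har}, a second order system with bounded damping is
exponentially stable if and only if the undamped system is exactly observable
in some time. Apply this to \eqref{sys} and to the direct sum of the systems
\eqref{gal}. In the setting of Theorem \ref{th-exp}, it follows that if
$u_{tt}+Lu=0$ is exactly observable through $Bu_t$, then there are $T$ and $C$,
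independent of $h$, such that
$$
\|L^{1/2}u_h(0)\|^2+\|\dot u_h(0)\|^2\le
C\int_0^T\!\!\int_\Omega a|\dot u_h|^2\,dx\,dt
$$
for all solutions of $\ddot u_h+L_hu_h=0$. By duality, all discrete data can be
steered to rest at a cost independent of $h$, using controls supported where
$a>0$. We do not claim that $T$ is the optimal time of the continuous problem.
\end{remark}

\section{Uniform polynomial and logarithmic rates}

We now turn to systems that are not exponentially stable. Put
$$
\mathcal R(t)=\|e^{t\A}\A^{-1}\|,\qquad
\mathcal R_*(t)=\sup_h\|e^{t\A_h}\A_h^{-1}\| .
$$

\begin{theorem}\label{th-slow}
Almost surely, in either of the senses {\rm(a)} and {\rm(b)} of
Theorem \ref{th-exp}, we have $\mathcal R\le\mathcal R_*$, and the following
statements hold as $t\to\infty$.
\begin{enumerate}
\item[\rm(i)] $\mathcal R(t)=O(t^{-\alpha})$ for some $\alpha>0$ if and only if
$\mathcal R_*(t)=O(t^{-\alpha'})$ for some $\alpha'>0$.
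\item[\rm(ii)] $\mathcal R(t)=O(1/\log t)$ if and only if
$\mathcal R_*(t)=O(1/\log t)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The inequality $\mathcal R\le\mathcal R_*$ follows from \eqref{conv}. Let $h$
be small and $\omega\ge0$. The proof of \eqref{low} did not use the boundedness
of $M$. So either $M_h(\omega)\le CM(\omega)$, or
$h^{-2\theta}\le C\om^3M(\omega)$. In the second case we apply \eqref{key3}. In
both cases,
$$
M_h(\omega)\le C\big(\om^3M(\omega)\big)^{1+p/(2\theta)} .
$$
After enlarging $C$, this also holds for the finitely many remaining values of
$h$. Thus a polynomial or exponential bound for $M$ gives a bound of the same
kind for $\sup_hM_h$. Lemmas \ref{lem-hautus} and \ref{lem-crit} complete the
proof.
\end{proof}

We conclude with the model of \cite{LLZ}. Let $\Omega=(-1,1)\times(0,\pi)$ and
$A=\operatorname{diag}(1,1+x^2)$, and let $a$ be the characteristic function of
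$(x_0-\delta,x_0+\delta)\times(0,\pi)$, where $0<\delta\le\frac14$ and
$|x_0|\le1-\delta$. By \cite[Theorem 4.5]{LLZ}, system \eqref{sys} is
exponentially stable if $|x_0|\le\delta$, and otherwise decays at the optimal
rate $(\log(2+t))^{-1}$. Theorems \ref{th-exp} and \ref{th-slow} therefore give
the following result.

\begin{theorem}\label{th-model}
Let $\theta<2/3$. Almost surely, for all such $x_0$ and $\delta$:
\begin{enumerate}
\item[\rm(i)] If $|x_0|\le\delta$, the systems \eqref{gal} are uniformly
exponentially stable.
\item[\rm(ii)] If $|x_0|>\delta$, then $\mathcal R_*(t)\le C/\log(2+t)$, and
this rate is optimal.
\end{enumerate}
\end{theorem}

By \cite[Theorem 5.4]{LLZ}, part (i) is false for the spaces $\V_h$ themselves.
Uniform stability is thus restored by removing a fraction $O(\kappa)$ of their
dimensions, with $\kappa$ as small as we like, and without using the
coefficient.

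\begin{remark}
Since $q$ is arbitrary, \eqref{approx} gives any prescribed algebraic order of
approximation for functions in the domain of a sufficiently high power of
$L_0$. The exponent is $\theta$ times the one for $\V_h$. If $A$ is smooth and
equals a constant multiple of the identity near $\partial\Omega$, then
$D(L^s)\subset D(L_0^s)$ for all $s$ by interior regularity. For such
coefficients every $\theta<1$ is allowed, provided $q$ is large.
\end{remark}

\begin{remark}
These are existence results. The spaces $W_h$ are random and are not nested, the
constraints are dense, and we obtain no useful numerical value for the uniform
decay rate. The assumption $d\ge2$ enters through \eqref{ranks} and
\eqref{rsize}. We do not know whether there is an explicit deterministic
sequence of spaces with the same properties, whether one can take $\theta=1$,
or whether one can have $\alpha'=\alpha$ in Theorem \ref{th-slow}.
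\end{remark}

\begin{thebibliography}{99}

\bibitem{BIW} H.~T. Banks, K.~Ito and C.~Wang, Exponentially stable
approximations of weakly damped wave equations, in {\em Estimation and Control
of Distributed Parameter Systems}, Birkh\"auser, 1--33, 1991.

\bibitem{BLR} C.~Bardos, G.~Lebeau and J.~Rauch, Sharp sufficient conditions
for the observation, control, and stabilization of waves from the boundary,
{\em SIAM J. Control Optim.}, 30: 1024--1065, 1992.

\bibitem{BD} C.~J.~K. Batty and T.~Duyckaerts, Non-uniform stability for
bounded semi-groups on Banach spaces, {\em J. Evol. Equ.}, 8: 765--780, 2008.

\bibitem{Burq} N.~Burq, D\'ecroissance de l'\'energie locale de l'\'equation
des ondes pour le probl\`eme ext\'erieur et absence de r\'esonance au voisinage
du r\'eel, {\em Acta Math.}, 180: 1--29, 1998.

\bibitem{BL} N.~Burq and G.~Lebeau, Injections de Sobolev probabilistes et
applications, {\em Ann. Sci. \'Ec. Norm. Sup\'er.}, 46: 917--962, 2013.

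\bibitem{CM} C.~Castro and S.~Micu, Boundary controllability of a linear
semi-discrete 1-D wave equation derived from a mixed finite element method,
{\em Numer. Math.}, 102: 413--462, 2006.

\bibitem{CPSST} R.~Chill, L.~Paunonen, D.~Seifert, R.~Stahn and Y.~Tomilov,
Nonuniform stability of damped contraction semigroups, {\em Anal. PDE},
16: 1089--1132, 2023.

\bibitem{DS} K.~R. Davidson and S.~J. Szarek, Local operator theory, random
matrices and Banach spaces, in {\em Handbook of the Geometry of Banach Spaces,
Vol.~I}, North-Holland, 317--366, 2001.

\bibitem{Erv} S.~Ervedoza, Spectral conditions for admissibility and
observability of wave systems: applications to finite element schemes,
{\em Numer. Math.}, 113: 377--415, 2009.

\bibitem{EMZ} S.~Ervedoza, A.~Marica and E.~Zuazua, Numerical meshes ensuring
uniform observability of one-dimensional waves: construction and analysis,
{\em IMA J. Numer. Anal.}, 36: 503--542, 2016.

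\bibitem{EZ} S.~Ervedoza and E.~Zuazua, Uniformly exponentially stable
approximations for a class of damped systems, {\em J. Math. Pures Appl.},
91: 20--48, 2009.

\bibitem{Gea} L.~Gearhart, Spectral theory for contraction semigroups on
Hilbert space, {\em Trans. Amer. Math. Soc.}, 236: 385--394, 1978.

\bibitem{Gri} P.~Grisvard, {\em Elliptic Problems in Nonsmooth Domains},
Pitman, 1985.

\bibitem{Har} A.~Haraux, Une remarque sur la stabilisation de certains
syst\`emes du deuxi\`eme ordre en temps, {\em Portugal. Math.}, 46: 245--258,
1989.

\bibitem{Hua} F.~Huang, Characteristic conditions for exponential stability of
linear dynamical systems in Hilbert spaces, {\em Ann. Differential Equations},
1: 43--56, 1985.

\bibitem{IZ} J.~A. Infante and E.~Zuazua, Boundary observability for the space
semi-discretizations of the 1-D wave equation, {\em M2AN}, 33: 407--438, 1999.

\bibitem{IK}K.~Ito and F.~Kappel, The Trotter--Kato theorem and approximation
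of PDEs, {\em Math. Comp.}, 67: 21--44, 1998.

\bibitem{KT} A.~N. Kolmogorov and V.~M. Tikhomirov, $\varepsilon$-entropy and
$\varepsilon$-capacity of sets in function spaces, {\em Uspekhi Mat. Nauk},
14(2): 3--86, 1959.

\bibitem{Lebeau} G.~Lebeau, \'Equation des ondes amorties, in {\em Algebraic
and Geometric Methods in Mathematical Physics}, Kluwer, 73--109, 1996.

\bibitem{Liu} K.~Liu, Locally distributed control and damping for the
conservative systems, {\em SIAM J. Control Optim.}, 35: 1574--1590, 1997.

\bibitem{LLZ} K.~Liu, L.~Lu and Q.~Zhang, Sharp damping location for stability
of a locally damped wave equation and its Galerkin approximation,
arXiv:2610.17539, 2026.

\bibitem{Miller} L.~Miller, Resolvent conditions for the control of unitary
groups and their approximations, {\em J. Spectr. Theory}, 2: 1--55, 2012.

\bibitem{Ouh} E.~M. Ouhabaz, {\em Analysis of Heat Equations on Domains},
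Princeton University Press, 2005.

\bibitem{PV} B.~Perthame and L.~Vega, Morrey--Campanato estimates for Helmholtz
equations, {\em J. Funct. Anal.}, 164: 340--355, 1999.

\bibitem{Pru} J.~Pr\"uss, On the spectrum of $C_0$-semigroups,
{\em Trans. Amer. Math. Soc.}, 284: 847--857, 1984.

\bibitem{RTT} K.~Ramdani, T.~Takahashi and M.~Tucsnak, Uniformly exponentially
stable approximations for a class of second order evolution equations,
{\em ESAIM: COCV}, 13: 503--527, 2007.

\bibitem{RV} M.~Rudelson and R.~Vershynin, No-gaps delocalization for general
random matrices, {\em Geom. Funct. Anal.}, 26: 1716--1776, 2016.

\bibitem{TZ} L.~R. Tcheugou\'e T\'ebou and E.~Zuazua, Uniform exponential long
time decay for the space semi-discretization of a locally damped wave equation
via an artificial numerical viscosity, {\em Numer. Math.}, 95: 563--598, 2003.

\bibitem{Ver} R.~Vershynin, {\em High-Dimensional Probability}, Cambridge
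University Press, 2018.

\bibitem{Zua} E.~Zuazua, Propagation, observation, and control of waves
approximated by finite difference methods, {\em SIAM Rev.}, 47: 197--243, 2005.

\end{thebibliography}
\end{document}
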